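# Calibrated mean-field control of heterogeneous energy loads: nonlinear stability and worst-case optimal order of recovery after demand response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand response event synchronizes thermostatically controlled loads, and their total consumption then oscillates for many cycles. Feeding this consumption back into the Poisson switching rates is known, from linear analysis and simulation, to accelerate the recovery of identical symmetric loads. We give a nonlinear theory for an infinite ensemble of diverse loads. Cycle times are of order $T$, duty cycles are bounded away from 0 and 1, and powers are bounded. Excursions from the comfort zone have a hard time limit of order $\delta\le T$, and the feedback may be sampled or delayed by up to $\delta$. We first show that the usual power-law feedback can make a mixture linearly unstable at any given positive gain, even in continuous time, if the cycles are long enough. We then introduce a calibration that each load performs from its own parameters. With it, and with a gain below a constant fixed by the parameter ranges, the ensemble returns to its steady state from every initial state of finite relative entropy. If this entropy is at most $H$, where $C(\delta/T)^2\le H\le1$, a gain tuned to $H$ gives an integrated squared consumption error $O(H^{3/2}T^2/\delta)$. In the worst case over ensembles and initial states, this order cannot be improved even by observing and commanding every load individually under the same comfort rules. Protocols without measurement incur at least order $HT^2/\delta$, and constant rates at least order $HT^3/\delta^2$.

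*Keywords:* demand response; thermostatically controlled loads; mean-field control; relative entropy

## 1. Introduction

Air conditioners, heaters and refrigerators can shift their consumption by minutes without inconvenience to their owners. A large ensemble of these thermostatically controlled loads (TCL) is therefore a natural resource for demand response (DR). Statistical models of such ensembles have a long history [1, 2], and so does their main drawback. A common command aligns the cycles of the devices, and the total consumption oscillates long after the command has ended [3]. Protocols with local timers can avoid some of these oscillations [4].

Another line of work asks very little of the devices. In [5], a load leaving its comfort zone switches after a random delay, whose Poisson rate is broadcast by an aggregator. The effect of load diversity on this open-loop scheme was studied in [6]. Métivier and Chertkov [7] made the rates depend on the measured total consumption. They found that this mean-field control can relax the consumption much faster than the underlying distribution, an effect they called super-relaxation. Luchnikov, Métivier, Ouerdane and Chertkov [8] showed that the effect survives quantization of temperature and time. They also found that discrete time causes an instability at large gain.

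Both [7] and [8] treat identical loads that heat and cool at the same speed, and both rely on linearization and numerical experiments. Asymmetry and variation between devices are left for future work in [8]. A DR event is also not a small perturbation. Finally, these works do not say how close the feedback comes to the best recovery that comfort allows.

We address these questions for infinite ensembles with a hard comfort limit and with parameters in fixed ranges.

- The feedback of [7, 8] can destabilize a mixture of loads. The instability requires neither large gain nor discrete time.
- A local calibration removes this danger. Within a stated range of gains, it gives convergence from every initial state of finite entropy, whatever the composition of the ensemble.
- For relative entropies between a multiple of $(\delta/T)^2$ and 1, the tuned feedback attains the best worst-case order of the integrated error. In this sense one meter and one broadcast signal are as effective as individual observation and control of all the loads.

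Related stability results concern other settings. Bušić and Meyn [9] proved that the linearization of their mean-field design is positive real when the nominal load dynamics is reversible, and asked about nonlinear and more general versions. A cycling thermostat is not reversible. Power tracking for heterogeneous populations through set-point control is treated in [10], and synchronization under frequency feedback in [11].

Our proof uses an entropy relative to a time-dependent measure, in the spirit of the generalized relative entropy method [12]. For Kuramoto oscillators, the entropy balance is known not to involve the distribution of natural frequencies [13, 14]. The calibration produces an approximate cancellation of this kind for thermostats. The main work is to absorb the errors due to random switching and latency, with constants independent of $T/\delta$.

Section 2 defines the model and the control. Section 3 states and discusses the three theorems, and Section 4 concludes. The proofs are in the Appendices.

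## 2. Problem formulation

### 2.1. Heterogeneous TCL model

Consider cooling devices. Each load has a type $j$, drawn from an arbitrary probability distribution, and $\langle\cdot\rangle$ denotes the average over types. All parameters of a load may depend measurably on $j$, and we usually omit this index. A load consumes power $P\in(0,1]$ when on. It repeats four stages:

1. a crossing of the comfort zone while on;
2. an excursion below the zone, during which it switches off;
3. a crossing of the zone while off;
4. an excursion above the zone, during which it switches on.

Fix times $0<\delta\le T$ and a constant $K\ge2$. We make the following assumptions.

**i/** The durations of the crossings $i=1,3$ are independent of each other and of the past. Their laws $k_i^0$ are arbitrary probability measures on $[T/K,T]$. Deterministic durations are allowed.

**ii/** In an excursion $i=2,4$, the load switches at a Poisson rate $q_i(u(t))$, where $u(t)$ is the signal that it currently holds. If it switches after waiting a time $w$, the whole excursion lasts $y=w/\theta_i$, where $\theta_i\in[1/K,1)$. Switching is forced when $w=\theta_iL_i$. Thus $y\le L_i$, and we assume $L_i\in[\delta/K,\delta]$.

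**iii/** Signals lie in $[-\delta/K,\delta/K]$. On this interval $g_i=\theta_iq_i$ takes values in $[1/(K\delta),K/\delta]$ and has Lipschitz constant at most $K/\delta^2$.

For piecewise linear temperature with duty cycle $d$, one has $\theta_2=d$ and $\theta_4=1-d$. The loads of [7, 8] have $d=1/2$, and forced switching corresponds to the end points of the temperature grid in [8]. Unlike [8], we keep the temperature continuous, and thermal noise enters only through the crossing times.

The state of a load consists of its stage, the time spent in that stage, and the duration of the stage if it is already decided. The duration of a crossing is decided on entry, and that of an excursion at the switch. For $u\equiv0$ the state is a regenerative Markov process with stationary law $\pi_j$.

Let $\gamma(t)\in\{0,1\}$ indicate that the load is on. The consumption of the infinite ensemble, its deviation from the stationary value, and the cost of recovery are

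$$
N(t)=\langle P\,\mathbb E\gamma(t)\rangle,\qquad \Delta(t)=N(t)-N^{\rm st},\qquad \mathcal E=\int_0^\infty\Delta(t)^2\,dt. \tag{1}
$$

The DR event ends at $t=0$ and leaves type $j$ with law $W^0_j\pi_j$. We measure its size by a number $H>0$ such that

$$
\Big\langle\int W_j^0\log W_j^0\,d\pi_j\Big\rangle\le H. \tag{2}
$$

### 2.2. Calibrated mean-field control

Under a constant signal $u$, an excursion has mean duration

$$
m_i(u)=\frac{1-e^{-g_i(u)L_i}}{g_i(u)}.
$$

We call a load **calibrated** if

$$
m_2(u)=m_2(0)-Pu,\qquad m_4(u)=m_4(0)+Pu. \tag{3}
$$

A positive signal then shortens the cold excursion and lengthens the warm one by the same mean time. This time is proportional to the power of the load.

The function $x\mapsto(1-e^{-x})/x$ is smooth with negative derivative on $(0,\infty)$. Hence any admissible base rates $q_i(0)$ extend to calibrated rates satisfying iii/, after enlarging $K$. A load needs only its own parameters to do this.

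The aggregator forms

$$
z(t)=\Delta(t)-\Delta(0)\,(1-t/T)_+\quad(t\ge0),\qquad z(t)=0\quad(t<0). \tag{4}
$$

The second term avoids an initial jump of the signal and vanishes after time $T$. For a gain $\alpha>0$, loads of type $j$ hold the signal

$$
u_j(t)=\alpha\delta\,z(t_j(t)),\qquad t-\delta\le t_j(t)\le t, \tag{5}
$$

clipped to $[-\delta/K,\delta/K]$. The measurable functions $t_j$ are arbitrary. They cover continuous feedback, sample-and-hold operation, communication delay, and different clocks for different types.

The closed loop has a unique solution. Indeed, coupling the Poisson clocks shows that two signals produce values of $\mathbb E\gamma(t)$ differing by at most $K^2\delta^{-2}\int_0^t|u-\tilde u|$. Picard iteration for $\Delta$ therefore converges on every bounded interval.

## 3. Results and Discussion

Throughout, $c$ and $C$ are positive constants that depend only on $K$.

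### 3.1. Nonlinear recovery of calibrated ensembles

**Theorem 1.** *Assume i/–iii/ and the calibration (3). Let the initial state satisfy (2), and let*

$$
\eta=\min\{1,\ \delta/T+\sqrt H\},\qquad 0<\alpha\le c/\eta .
$$

*Under the control (4)–(5), clipping never occurs, $\sup_t|\Delta(t)|\le C\eta$, and*

$$
\mathcal E\le C\,\frac{HT^2}{\alpha\delta}. \tag{6}
$$

*Moreover, $\Delta(t)\to0$, and the joint law of type and state converges in total variation to its steady state.*

Since $\eta\le1$, the single gain $\alpha=c$ works for every perturbation of finite entropy. If a bound $H$ is known, the choice $\alpha=c/\eta$ gives

$$
\mathcal E\le C\Big(HT+\frac{H^{3/2}T^2}{\delta}\Big). \tag{7}
$$

The second term dominates when $H\ge(\delta/T)^2$. No spread or smoothness of the distribution of types is needed.

Informally, the mechanism is as follows. A change in the mean excursion length compresses or dilates the stream of returning loads. For one type, the resulting change of relative entropy is approximately $-f_2m_2'-f_4m_4'$, where $f_2,f_4$ are the switching fluxes and primes are time derivatives. By (3), this equals $-u'P(f_4-f_2)$. Its average over types is $-u'N'$, which involves only the measured consumption and is nonpositive under proportional feedback. Appendices A and B turn this observation into a proof.

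### 3.2. Limits imposed by the consumers' comfort

A *protocol* is any rule for choosing the waiting times in ii/ within the hard limits. It may be random, use all past states of all loads, and address each load separately. As in [5–8], loads do not switch inside the comfort zone during recovery.

A protocol is *blind* if the law of a load's trajectory, given that load's initial state, does not depend on the initial distribution of the ensemble. Blind protocols include arbitrary prescribed broadcasts and devices with unlimited local memory.

**Theorem 2.** *Consider identical loads satisfying i/–iii/, with $P=1$, deterministic crossing times and $T\ge C\delta$. For $0<H\le1$, the two initial densities*

$$
W^0_\pm=1\pm\sqrt H\,(\gamma-N^{\rm st}) \tag{8}
$$

*satisfy (2). Their costs $\mathcal E_\pm$ obey the following bounds.*

*(a) If $H\ge C(\delta/T)^2$, every protocol has $\mathcal E_\pm\ge cH^{3/2}T^2/\delta$.*

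*(b) Every blind protocol has $\max(\mathcal E_+,\mathcal E_-)\ge cHT^2/\delta$.*

*(c) The constant rates $q_i(0)$ give $\mathcal E_\pm\ge cHT^3/\delta^2$.*

For piecewise linear temperature, the states (8) result from the simplest DR action: a randomly chosen fraction of the idle loads is switched on, or of the running loads is switched off.

Together, (7) and Theorem 2(a) determine the worst-case trade-off between comfort and recovery. For $C(\delta/T)^2\le H\le1$, the optimal cost has order

$$
H^{3/2}\,T^2/\delta,
$$

and calibrated mean-field control attains it. Its worst-case cost is smaller than that of every blind protocol by a factor of at least $c/\sqrt H$. Relative to constant rates, the factor is at least $cT/(\delta\sqrt H)$.

### 3.3. Growing oscillations without calibration

Now consider finitely many types, with weights $w_j>0$ and deterministic crossing times. Let their rates be positive smooth functions of $\Delta(t)$ near $\Delta=0$, with no latency. Define the sensitivities

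$$
\beta_2=-\frac{dm_2}{d\Delta}(0),\qquad \beta_4=\frac{dm_4}{d\Delta}(0).
$$

Calibration implies $\beta_2=\beta_4$. We keep the weights, powers and excursion rules fixed, and let the crossings become long. Specifically, type $j$ has mean cycle time $T+b_j$, and its on-crossing time divided by $T$ tends to $d_j\in(0,1)$ as $T\to\infty$.

**Theorem 3.** *In each case below, there are constants $b_j$ such that, for all large $T$, the linearized closed loop has a mode growing at a rate of order $T^{-2}$.*

*(a) There are two types, with any weights and positive sensitivities. The first has $d=1/2$. The second has $d\ne1/2$ and $\beta_2\ne\beta_4$.*

*(b) All loads have piecewise linear temperature, unit power and a common maximal waiting time. The duty cycles $1/4,1/2,3/4$ have weights $1/4,1/2,1/4$, so that $N^{\rm st}=1/2$. The rates are the power laws of [7, 8],*

$$
q_2=r(2N)^\alpha,\qquad q_4=r\big(2(1-N)\big)^\alpha,
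$$

*with any fixed $r>0$ and $\alpha>0$.*

By part (a), the balance $\beta_2=\beta_4$ is necessary if an asymmetric load is to be mixed safely with arbitrary symmetric ones when cycles are long. The instability in part (b) differs from the discretization instability of [8], because it occurs in continuous time and at arbitrarily weak gain. It comes from a resonance between groups with nearly equal cycle times.

## 4. Conclusions and path forward

Under assumptions i/–iii/, the results can be summarized as follows.

- Calibrated mean-field control with a moderate gain restores any mixture of loads from any state of finite entropy. It tolerates latency up to the comfort limit $\delta$.
- For $C(\delta/T)^2\le H\le1$ and a tuned gain, its cost has the optimal worst-case order $H^{3/2}T^2/\delta$.
- Without calibration, diversity of duty cycles can turn the feedback into a source of oscillations.

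Several questions remain. The constants have not been optimized, and we do not know whether convergence from all states of finite entropy persists at larger gains. The theorems concern the integrated error, and they do not assert a spectral gap between consumption and distribution for heterogeneous ensembles. Natural next steps are estimates for finite ensembles that are uniform in time, and thermal noise acting during the excursions.

## Appendix A. Entropy balance

In Appendices A–C we choose the unit of time so that $\delta=1$. We write $a\lesssim b$ for $a\le Cb$, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$. Let $\nu$ be the inverse mean cycle time of a type at $u=0$. Then $\nu\lesssim1/T\le\eta$.

### A.1. Passages and fluxes

A *passage* through stage $i$ is a pair $(s,y)$, consisting of its entry time and its duration. It is *present* at time $t$ if $s\le t<s+y$. Let $k_i(s,dy)$ be the law of $y$ given $s$, with $u=0$ at negative times. For an excursion, this law has density

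$$
g_i(u(s+\theta_iy))\exp\Big(-\int_0^y g_i(u(s+\theta_iy'))\,dy'\Big)
$$

on $[0,L_i)$, and its remaining mass is at $L_i$.

Write $k_i^v$ for the law under a constant signal $v$, and $k_i(s,dy)=\rho_i(s,y)k_i^0(dy)$. For crossings, $\rho_i=1$. For excursions, assumption iii/ gives

$$
c\le\rho_i\le C,\qquad 
\frac{dk_i(s,\cdot)}{dk_i^v}=1+O\Big(\sup_{[s,s+1]}|u-v|\Big),\qquad 
k_i^0(dy)\ge c\,dy\ \text{ on }[0,1/K). \tag{A.1}
$$

Define the reference measures

$$
Q_i=\nu\,ds\,k_i(s,dy),\qquad Q_i^0=\nu\,ds\,k_i^0(dy).
$$

The expected counting measure of the actual passages ending after time 0 is $W_iQ_i$, where:

- for $s>0$, $W_i(s,y)=J_i(s)$, and $\nu J_i$ is the entry flux;
- for $s\le0<s+y$, $W_i$ is the initial density $W^0$, evaluated at the state at time 0.

For $s+y\le0$ we put $W_i=1$. If an excursion has not switched by time 0, then $W_i$ does not depend on its still undecided duration.

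The exit flux $\nu R_i$ and, for excursions, the switching flux $\nu F_i$ are given by

$$
R_i(t)=\int (W_i\rho_i)(t-y,y)\,k_i^0(dy),\qquad 
F_i(t)=\int (W_i\rho_i)(t-\theta_iy,y)\,k_i^0(dy). \tag{A.2}
$$

With stages counted modulo 4, for almost every $t>0$,

$$
J_{i+1}=R_i,\qquad \Delta'=\langle P\nu(F_4-F_2)\rangle. \tag{A.3}
$$

Crossings last at least $T/K$, so these relations construct the fluxes successively on intervals of that length.

Let $B_i$ and $\tilde B_i$ be the two integrals in (A.2) with $W_i$ replaced by 1. Let $\nu M_i(t)$ be the $Q_i$-mass present at $t$. Thus

$$
M_i(t)=\int k_i^0(dy)\int_{t-y}^t\rho_i(s,y)\,ds,\qquad M_i'=1-B_i. \tag{A.4}
$$

### A.2. The balance inequality

Put $\Phi(w)=w\log w-w+1$, and recall that $\Phi(w)\ge(\sqrt w-1)^2$. For each type define

$$
h(t)=\sum_{i=1}^4\int_{s\le t<s+y}\Phi(W_i)\,dQ_i,
$$

$$
D(t)=\sum_{i=2,4}\int_{0<s+y\le t}\Big(\sqrt{W_i(s,y)}-\sqrt{R_i(s+y)}\Big)^2dQ_i .
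$$

By (2), $\langle h(0)\rangle\le H$. By Pinsker's inequality, $\Delta(0)^2\le H$.

**Lemma 1.** *The function $\langle h(t)\rangle$ is finite and continuous, and*

$$
h(t_1)+D(t_1)\le h(0)+\nu\sum_{i=2,4}\int_0^{t_1}(R_i-1)(B_i-1)\,dt. \tag{A.5}
$$

*Proof.* Count the passages entering and leaving, and use $J_{i+1}=R_i$. This gives

$$
h(t_1)-h(0)=\nu\sum_{i=1}^4\int_0^{t_1}\Big(\Phi(R_i(t))-\int\Phi(W_i)\,\rho_i\,dk_i^0\Big)dt, \tag{A.6}
$$

where the inner integrand is evaluated at $(t-y,y)$. By Jensen's inequality and (A.1), $\Phi(R_i)\lesssim1+\int\Phi(W_i)\rho_i\,dk_i^0$. Induction over intervals of length $T/K$ then shows that all the integrals are finite. In particular $h$ is continuous.

For $R>0$ we have the identity

$$
\Phi(W)=\Phi(R)+(W-R)\log R+R\,\Phi(W/R).
$$

Integrate it against $\rho_i\,dk_i^0$. This measure has mass $B_i$, and the integral of $W_i$ against it is $R_i$. The bracket in (A.6) therefore equals

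$$
(R_i-1)(B_i-1)-\int R_i\,\Phi(W_i/R_i)\,\rho_i\,dk_i^0 .
$$

If $R_i=0$, the same formula holds with the last term omitted. Now use $R\,\Phi(W/R)\ge(\sqrt W-\sqrt R)^2$, and $B_i=1$ for crossings. This proves (A.5).

A load completes $O(1+t)$ passages by time $t$, and $B_i$ is bounded. Hence $h(t)+D(t)\le h(0)+C(1+t)$. Dominated convergence gives the continuity of $\langle h\rangle$. ∎

## Appendix B. Proof of Theorem 1

Throughout this Appendix, $\alpha\eta$ is small in terms of $K$. In B.1–B.3 we fix $t_1>0$ such that

$$
\langle h(t)\rangle\le3H\qquad(0\le t\le t_1), \tag{B.1}
$$

and we prove that $\langle h(t_1)\rangle\le2H$.

### B.1. Consequences of the entropy bound

Let $\mu(t)$ be the probability that a load of a given type is in an excursion at time $t$. Since $W\le2+2\Phi(W)$, we have $\mu(t)\le\min\{1,C\nu+2h(t)\}$. Consequently $\mu(t)^2\lesssim\min\{1,\nu^2+h(t)\}$, and

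$$
\langle\mu(t)^2\rangle\lesssim\eta^2,\qquad\langle\mu(t)\rangle\lesssim\eta\qquad(0\le t\le t_1). \tag{B.2}
$$

By Cauchy–Schwarz, the integral of $|W_i-1|$ against $Q_i$ over the passages present at $t$ is $O(\sqrt{h(t)})$. The measures $Q_i$ and $Q_i^0$ differ only for excursions, where the mass present is $O(\nu)$. Together with $|\Delta|\le1$, this gives

$$
|\Delta(t)|\lesssim\eta\qquad(0\le t\le t_1). \tag{B.3}
$$

Thus $|\alpha z|\lesssim\alpha\eta$, and there is no clipping up to time $t_1$.

Until the end of B.3 we adopt two conventions. First, for $t>t_1$ we replace $z(t)$ by $z(t_1)$ and each signal by $\alpha z(t_1)$. This changes no term of (A.5), because $W_i$ does not depend on undecided durations. Second, we put $\tilde F_i=F_i/\tilde B_i$ on $(0,t_1]$, and we redefine the four functions $J_i,R_i,F_i,\tilde F_i$ to equal 1 outside $(0,t_1]$.

Introduce

$$
\omega(t)=\operatorname*{osc}_{[t-3,t+3]}z,\qquad S=\|\omega\|_2<\infty,\qquad [p](t)=\int_{t-1}^{t+1}|p|.
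$$

For $|t'-t|\le1$ we have $\omega(t')\le\omega(t-1)+\omega(t+1)$. Also $\omega(t)\le[z'](t-2)+[z'](t)+[z'](t+2)$. Therefore

$$
\int|p|\,\omega\le S\,\|[p]\|_2,\qquad S\le3\,\|[z']\|_2. \tag{B.4}
$$

By (5), $|u_j(t')-\alpha z(t)|\le\alpha\omega(t)$ whenever $|t'-t|\le1$. Applying (A.1) with $v=\alpha z(t)$ gives, for $i=2,4$,

$$
|B_i(t)-1|+|\tilde B_i(t)-1|+|M_i(t)-m_i(\alpha z(t))|\lesssim\alpha\omega(t). \tag{B.5}
$$

We also need a bound on the local fluxes:

$$
\big\langle\nu\,[J_i+R_i+\tilde F_i](t)\big\rangle\lesssim\eta\qquad(t\in\mathbb R,\ i=2,4). \tag{B.6}
$$

To prove it, take $(a,b]\subset(0,t_1]$ of length at most $1/(2K)$. An excursion begun in this interval is still present at $b$ with probability at least $e^{-1/2}$. The expected number of entries is therefore at most $2\mu(b)$. The expected number of exits, or of switches, is at most $\mu(a)+2\mu(b)$. Now use (B.2) and $\tilde F_i\lesssim F_i$. Outside $(0,t_1]$, use $\nu\lesssim\eta$.

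### B.2. Dissipation controls the differences between fluxes

For a family $p$ of functions indexed by the type and by $i\in\{2,4\}$, define the translation-invariant seminorm

$$
\|p\|_*=\big\|\,\langle\nu([p_2]+[p_4])\rangle\,\big\|_2 .
$$

Put $X_j=D(t_1)+h(0)+h(t_1)$ for type $j$, and $X=\langle X_j\rangle$.

**Lemma 2.** *We have*

$$
\sup_{|\sigma|\le1}\|J-J(\cdot+\sigma)\|_*+\|R-J\|_*\lesssim\sqrt{\eta X},\qquad 
\|F-J\|_*\lesssim\sqrt{\eta X}+\alpha\eta S. \tag{B.7}
$$

*Proof.* Fix a type and an excursion stage. We first claim that

$$
\int\Big(\sqrt{J(s)}-\sqrt{R(s+y)}\Big)^2dQ\lesssim X_j. \tag{B.8}
$$

Three classes of passages contribute.

- Those with $s>0$ and $s+y\le t_1$ have $J(s)=W$, and contribute at most $D(t_1)$.
- Those with $s\le0<s+y\le t_1$ have $J(s)=1$. Inserting $\sqrt W$ shows that they contribute at most $2h(0)+2D(t_1)$.
- Those with $0<s\le t_1<s+y$ have $R(s+y)=1$, and contribute at most $h(t_1)$.

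The integrand vanishes on all other passages, so (B.8) holds.

Let $\Psi(y)=\|\sqrt J-\sqrt R(\cdot+y)\|_2$. By (A.1) and (B.8),

$$
\nu\int_0^{1/K}\Psi(y)^2\,dy\lesssim X_j.
$$

The triangle inequality gives $\|\sqrt J(\cdot+\sigma)-\sqrt J\|_2\le\Psi(y)+\Psi(y+\sigma)$. For $0\le\sigma\le1/(2K)$, average its square over $y\in[0,1/(2K)]$. Chaining a bounded number of such shifts yields

$$
\nu\sup_{|\sigma|\le1}\|\sqrt J(\cdot+\sigma)-\sqrt J\|_2^2\lesssim X_j. \tag{B.9}
$$

Since $\|\sqrt R-\sqrt J\|_2\le\Psi(y)+\|\sqrt J(\cdot+y)-\sqrt J\|_2$, we also get $\nu\|\sqrt R-\sqrt J\|_2^2\lesssim X_j$.

For $0<t\le t_1$, the number $\tilde F(t)$ is an average of $W(t-\theta y,y)$ against a probability measure bounded by $Ck^0$. The triangle inequality in $L^2$ of that measure gives

$$
\Big(\sqrt{\tilde F(t)}-\sqrt{J(t)}\Big)^2\lesssim\int\Big(\sqrt{W(t-\theta y,y)}-\sqrt{J(t)}\Big)^2k^0(dy).
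$$

Insert $\sqrt{J(t-\theta y)}$ on the right and integrate over $0<t\le t_1$. Here $W(t-\theta y,y)$ differs from $J(t-\theta y)$ only on passages present at time 0, whose contribution is $O(h(0)/\nu)$. The remaining term is bounded by (B.9). Hence $\nu\|\sqrt{\tilde F}-\sqrt J\|_2^2\lesssim X_j$.

Now let $p$ be any of $J(\cdot+\sigma)$, $R$, $\tilde F$. Cauchy–Schwarz, in time and type together, and (B.6) give

$$
\big\langle\nu[p_i-J_i](t)\big\rangle^2\lesssim\eta\,\big\langle\nu\big[(\sqrt{p_i}-\sqrt{J_i})^2\big](t)\big\rangle .
$$

Integration in $t$ yields $\|p-J\|_*\lesssim\sqrt{\eta X}$.

Finally, $|F-\tilde F|\lesssim\alpha\omega\tilde F$ by (B.5). Therefore $\|F-\tilde F\|_*\lesssim\alpha\eta S$ by (B.6). ∎

### B.3. The sign of the entropy production

Let $\varphi_0$ be the indicator of $[-1/2,1/2]$, let $\varphi=\varphi_0*\varphi_0$, and put $\bar J=\varphi*J$. Since $\int\varphi=1$ and $\int\varphi'=0$, Lemma 2 and Minkowski's inequality give

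$$
\|R-\bar J\|_*+\|\bar J'\|_*\lesssim\sqrt{\eta X}. \tag{B.10}
$$

Let $I$ be the average over types of the last term in (A.5). By our conventions, its time integral can be taken over $\mathbb R$. We replace $R$ by $\bar J$, integrate by parts using (A.4), and then replace $M_i$ by $m_i(\alpha z)$. Both replacement errors are bounded by (B.4), (B.5) and (B.10). There are no boundary terms, because $\bar J-1$ has compact support. We obtain

$$
I=\Big\langle\nu\sum_{i=2,4}\int\bar J_i'\;m_i(\alpha z)\,dt\Big\rangle+O\big(\alpha S\sqrt{\eta X}\big).
$$

We now use the calibration (3). Put $G=\langle P\nu(J_4-J_2)\rangle$. Since $\int\bar J_i'=0$, the main term equals $\alpha\int z\,(\varphi*G)'$. Thus

$$
I=-\alpha\int(\varphi*z')\,G\,dt+O\big(\alpha S\sqrt{\eta X}\big). \tag{B.11}
$$

The function $z$ is absolutely continuous on $\mathbb R$. By (4) and (A.3),

$$
z'=\langle P\nu(F_4-F_2)\rangle+\frac{\Delta(0)}T\,\mathbf 1_{(0,\min\{T,t_1\})}.
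$$

Set $\Xi=\sqrt{H/T}+\sqrt{\eta X}$. Lemma 2 implies

$$
\|[z'-G]\|_2\lesssim\Xi+\alpha\eta S,\qquad \|[G-\varphi_0*G]\|_2\lesssim\Xi. \tag{B.12}
$$

Also $|\varphi*z'|=|\varphi'*z|\lesssim\omega$. By (B.4) we may therefore replace $G$ by $z'$ in (B.11), and get

$$
I\le-\alpha\|\varphi_0*z'\|_2^2+C\alpha S(\Xi+\alpha\eta S). \tag{B.13}
$$

On the other hand, (B.4) and (B.12) give

$$
S\lesssim\|\varphi_0*z'\|_2+\|[z'-\varphi_0*z']\|_2\lesssim\|\varphi_0*z'\|_2+\Xi+\alpha\eta S.
$$

For small $\alpha\eta$, it follows that $\|\varphi_0*z'\|_2^2\ge cS^2-C\Xi^2$. Substitution in (B.13) and Young's inequality yield

$$
I\le-c\alpha S^2+C\alpha\Xi^2.
$$

Insert this in the average of (A.5), and use $1/T\le\eta$:

$$
\langle h(t_1)+D(t_1)\rangle+c\alpha S^2\le H+C\alpha\eta\,\big(2H+\langle h(t_1)+D(t_1)\rangle\big).
$$

If $C\alpha\eta\le1/4$, then $\langle h(t_1)\rangle\le2H$ and $S^2\lesssim H/\alpha$.

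Since $\langle h\rangle$ is continuous, (B.1) holds for every $t_1$. Hence (B.2), (B.3) and the absence of clipping hold at all times. We now drop the conventions of B.1. Freezing $z$ at $t_1$ does not change $\omega(t)$ for $t\le t_1-3$. Letting $t_1\to\infty$, we obtain for the true solution

$$
S^2=\int\omega^2\lesssim H/\alpha. \tag{B.14}
$$

### B.4. From local oscillation to the integrated error

Estimate (B.14) controls frequencies of order $1/T$ and above. At lower frequencies no load is in resonance, and we use this fact instead.

A hat denotes the Laplace transform at $\lambda=\varepsilon+\mathrm i\xi$, with $\varepsilon>0$. Put $a_i=\nu(J_i-1)$ on $t>0$, and decompose

$$
W_iQ_i-Q_i^0=W_i(Q_i-Q_i^0)+(W_i-1)\mathbf 1_{s\le0}\,Q_i^0+a_i(s)\mathbf 1_{s>0}\,ds\,k_i^0(dy). \tag{B.15}
$$

Consider the first term. Let $n_i(t)$ be its mass on the passages present at $t$, and $n_i^{\rm on}(t)$ its mass on those that are also on at $t$. Both vanish for crossings. By (A.1) with $v=0$,

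$$
|n_i(t)|+|n_i^{\rm on}(t)|\lesssim\alpha\,\mu(t)\,\big(|z(t)|+\omega(t)\big). \tag{B.16}
$$

This term has zero total mass for each fixed $s$. Indeed, $\rho_i=1$ on passages that have switched by time 0, while $W_i$ is constant in $y$ on the others. Its mass on $\{s+y\le t\}$ is thus $-n_i(t)$, and $n_i(0)=0$.

Let $\iota_i$ be the exit-time marginal of the second term of (B.15). These signed measures are supported in $[0,T]$ and have total variation $O(\sqrt{h(0)})$. Their four total masses sum to zero, because $W^0\pi$ and $\pi$ are both probability measures.

Taking exit-time marginals in (B.15) now gives

$$
\hat a_{i+1}=A_i(\lambda)\,\hat a_i-\lambda\hat n_i+\hat\iota_i,\qquad A_i(\lambda)=\int e^{-\lambda y}k_i^0(dy). \tag{B.17}
$$

A cycle lasts between $2T/K$ and $4T$. So there is $c_1=c_1(K)\in(0,1)$ such that, for $|\lambda|\le2c_1/T$,

$$
|1-A_1A_2A_3A_4|\ge|\lambda|T/K,\qquad A_i=1+O(|\lambda|T).
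$$

Iterate (B.17) once around the cycle. The masses of the $\iota_i$ cancel, so their combined contribution is $O(|\lambda|T\sqrt{h(0)})$. Therefore

$$
|\hat a_i|\lesssim T^{-1}\sum_l|\hat n_l|+\sqrt{h(0)}.
$$

The three terms of (B.15) contribute $\hat n_i^{\rm on}$, $O(T\sqrt{h(0)})$ and $O(T|\hat a_i|)$ to the transform of the deviation of $\mathbb E\gamma$. Averaging over types and using (4), we find

$$
|\hat z(\lambda)|^2\lesssim\Big\langle\sum_i\big(|\hat n_i|^2+|\hat n_i^{\rm on}|^2\big)\Big\rangle+T^2H\qquad(|\lambda|\le2c_1/T).
$$

Take $\varepsilon\le c_1/T$ and let $Z_\varepsilon=\|e^{-\varepsilon t}z\|_2$. This is finite, since $z$ is bounded and vanishes at negative times. Plancherel's theorem, (B.16) and (B.2) give

$$
\int_{|\xi|\le c_1/T}|\hat z|^2d\xi\lesssim(\alpha\eta)^2(Z_\varepsilon^2+S^2)+TH. \tag{B.18}
$$

For $|\xi|>c_1/T$ we have

$$
\int_0^1|1-e^{-\lambda\sigma}|^2d\sigma\ge e^{-2}\int_0^1\sin^2(\xi\sigma)\,d\sigma\ge cT^{-2}.
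$$

Since $|z(t)-z(t-\sigma)|\le\omega(t)$ for $0\le\sigma\le1$, Plancherel's theorem gives

$$
\int_{|\xi|>c_1/T}|\hat z|^2d\xi\lesssim T^2S^2. \tag{B.19}
$$

Add (B.18) and (B.19), absorb the term $(\alpha\eta)^2Z_\varepsilon^2$, and let $\varepsilon\to0$. With (B.14), this yields

$$
\mathcal E\lesssim\|z\|_2^2+TH\lesssim T^2H/\alpha+TH.
$$

Because $\alpha\le c/\eta\le cT$, this is (6).

### B.5. Convergence of the distribution

We have $z(t)^2\le2\int_t^{t+1}(z^2+\omega^2)\to0$. Thus $\Delta(t)\to0$, and all signals tend to zero.

A regenerative process whose cycle length has finite mean and a nonzero absolutely continuous component converges in total variation to its stationary law [15, Section VI.1]. This applies to each type at $u=0$. The convergence is uniform in the initial state, because the first regeneration occurs within time $4T$.

Fix a type and $\epsilon>0$. Choose $t_0$ so that the uncontrolled law at time $t_0$ is within $\epsilon$ of $\pi_j$ from every initial state. On $[t,t+t_0]$, couple the controlled load to an uncontrolled one started from the same state. They separate with probability at most $K^2t_0\sup_{t'\ge t}|u_j(t')|$, which tends to zero as $t\to\infty$. Hence the law of each type converges to $\pi_j$. Dominated convergence over types completes the proof. ∎

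## Appendix C. Proof of Theorem 2

The densities (8) are nonnegative and have mean 1. Their relative entropy is at most $\int(W_\pm^0-1)^2d\pi\le H$.

Let $\tau_1,\tau_3$ be the crossing times. Put $\bar T=1/\nu$ and $\Omega=2\pi/\bar T$, so that $0\le\bar T-\tau_1-\tau_3\le2$. Let $\chi$ be the $\bar T$-periodic extension of the indicator of $[0,\tau_1)$. Its first Fourier coefficient satisfies

$$
\chi_1=\frac1{\bar T}\int_0^{\bar T}\chi(t)e^{-\mathrm i\Omega t}dt,\qquad|\chi_1|=\frac{\sin(\pi\tau_1/\bar T)}\pi\ge c.
$$

Give each load a phase $\psi(t)$. Its initial value $\psi_0$ is the crossing time accumulated in the current cycle. The phase grows at unit speed during crossings and stays constant during excursions. It jumps by $\bar T-\tau_1-\tau_3$ at the end of each cycle. Then $\gamma(t)=\chi(\psi(t))$ unless $\psi(t)$ is within distance 2 of a jump of $\chi$.

For $k\ge0$ define

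$$
\Lambda_k=1+\sup_{0\le t\le(k+1)\bar T}|\psi(t)-\psi_0-t|,\qquad 
Y_k=\frac1{\bar T}\int_{k\bar T}^{(k+1)\bar T}\gamma(t)e^{-\mathrm i\Omega t}dt .
$$

On the $k$-th period, $\gamma(t)$ and $\chi(\psi_0+t)$ differ on a set of length $O(\Lambda_k)$. Consequently

$$
Y_k=\chi_1e^{\mathrm i\Omega\psi_0}+O(\Lambda_k/T). \tag{C.1}
$$

There are $O(k+1)$ cycles by time $(k+1)\bar T$. Under every protocol, the hard limits therefore give $\Lambda_k\lesssim k+1$.

Under $\pi$, excursions have probability $O(1/T)$. On the crossings, $\psi_0$ has density $1/\bar T$ and $\gamma(0)=\chi(\psi_0)$. Hence

$$
\mathbb E_\pi e^{\mathrm i\Omega\psi_0}=O(1/T),\qquad 
\mathbb E_\pi\big[(\gamma(0)-N^{\rm st})e^{\mathrm i\Omega\psi_0}\big]=\overline{\chi_1}+O(1/T). \tag{C.2}
$$

Write $\mathbb E_\pm$ for expectation under the initial densities (8). A constant has zero first Fourier coefficient, so Cauchy–Schwarz gives

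$$
\mathcal E_\pm\ge\bar T\sum_{k\ge0}|\mathbb E_\pm Y_k|^2. \tag{C.3}
$$

**(a)** By (C.1) and (C.2),

$$
\mathbb E_\pm Y_k=\pm\sqrt H\,|\chi_1|^2+O((k+1)/T).
$$

Its modulus is at least $c\sqrt H$ as long as $k+1$ is below a small multiple of $\sqrt H\,T$. The hypothesis on $H$ ensures that there are at least $c\sqrt H\,T$ such indices. Now (C.3) gives $\mathcal E_\pm\ge cH^{3/2}T^2$.

**(b)** For a blind protocol, the conditional law of the trajectory is the same for both signs. Thus

$$
\mathbb E_+Y_k-\mathbb E_-Y_k=2\sqrt H\,\mathbb E_\pi\big[(\gamma(0)-N^{\rm st})Y_k\big]
=2\sqrt H\,\Big(|\chi_1|^2+O\big(\mathbb E_\pi\Lambda_k/T\big)\Big). \tag{C.4}
$$

The modulus is at least $c\sqrt H$ for at least $cT$ indices. Hence $\mathcal E_++\mathcal E_-\ge cHT^2$.

**(c)** At constant rates, $\psi(t)-\psi_0-t$ equals, up to $O(1)$, a partial sum of independent, centered, bounded variables, one for each full cycle. Doob's maximal inequality gives $\mathbb E_\pi\Lambda_k\lesssim\sqrt{k+1}$. The modulus of (C.4) is then at least $c\sqrt H$ for at least $cT^2$ indices. By linearity and stationarity, $\mathbb E_-Y_k=-\mathbb E_+Y_k$. So $\mathcal E_\pm\ge cHT^3$.

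Restoring the unit $\delta$ gives the three bounds. ∎

## Appendix D. Proof of Theorem 3

### D.1. The dispersion relation

Linearize (A.2)–(A.4) about the steady state, with input $\Delta=e^{\lambda t}$ and entry perturbations $J_i-1=x_ie^{\lambda t}$.

The perturbations of $M_2$ and $M_4$ have the form $-\beta_2(\lambda)e^{\lambda t}$ and $\beta_4(\lambda)e^{\lambda t}$. The functions $\beta_i(\lambda)$ are entire, since excursions have bounded duration. They do not depend on $T$, and $\beta_i(0)=\beta_i$. With crossing times $\tau_1,\tau_3$, and with $A_i$ as in (B.17), the flux equations become

$$
\begin{aligned}
x_2&=e^{-\lambda\tau_1}x_1, & x_3&=A_2x_2+\lambda\beta_2(\lambda),\\
x_4&=e^{-\lambda\tau_3}x_3, & x_1&=A_4x_4-\lambda\beta_4(\lambda).
\end{aligned} \tag{D.1}
$$

The amplitude of $F_i-1$ is $A_i(\theta_i\lambda)x_i+O(\lambda)$. The last term is the response of $\tilde B_i$, which is entire and vanishes at $\lambda=0$ because $\tilde B_i=1$ under any constant signal.

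Put $\lambda=2\pi\mathrm i/T+\zeta/T^2$, with $\zeta$ in a compact subset of $\{\operatorname{Re}\zeta>0\}$. For a type with mean cycle time $T+b$,

$$
1-A_2A_4e^{-\lambda(\tau_1+\tau_3)}=1-e^{-\lambda(T+b)+O(T^{-2})}=\frac{\zeta+2\pi\mathrm ib}T+O(T^{-2}).
$$

Solving (D.1) and letting $T\to\infty$ gives

$$
x_2\to\frac{2\pi\mathrm i\,(\beta_2-\beta_4e^{-2\pi\mathrm id})}{\zeta+2\pi\mathrm ib},\qquad x_4-e^{2\pi\mathrm id}x_2\to0 .
$$

By (A.3), type $j$ contributes $w_jP\nu(x_4-x_2+o(1))/\lambda$ to the amplitude of $\Delta$. This converges to $-\varrho_j/(\zeta+2\pi\mathrm ib_j)$, where

$$
\varrho_j=w_jP\Big[(\beta_2+\beta_4)(1-\cos2\pi d_j)+\mathrm i(\beta_4-\beta_2)\sin2\pi d_j\Big], \tag{D.2}
$$

and $P,\beta_2,\beta_4$ are those of type $j$.

The closed loop has a mode when these contributions sum to 1. They are analytic in $\zeta$ and converge locally uniformly. The limiting equation is

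$$
1+\sum_j\frac{\varrho_j}{\zeta+2\pi\mathrm ib_j}=0. \tag{D.3}
$$

Suppose that (D.3) has a root $\zeta_0$ with $\operatorname{Re}\zeta_0>0$. By Hurwitz's theorem, for all large $T$ there is a mode with $\operatorname{Re}\lambda=(\operatorname{Re}\zeta_0+o(1))/T^2$. It remains to find such a root.

### D.2. Unstable roots

**(a)** Here $\varrho_1>0$, while $\varrho_2$ is not real. Take $b_1=0$ and $2\pi b_2=\sigma$. Equation (D.3) becomes

$$
(\zeta+\varrho_1)(\zeta+\mathrm i\sigma)+\varrho_2\zeta=0.
$$

At $\sigma=0$ this polynomial has a simple root at 0. For small $\sigma$ that root is

$$
\zeta=-\mathrm i\sigma\,\frac{\varrho_1}{\varrho_1+\varrho_2}+O(\sigma^2).
$$

The fraction has nonzero imaginary part. Thus $\operatorname{Re}\zeta>0$ for small $\sigma$ of the appropriate sign.

**(b)** Let $\bar w(q)$ be the mean waiting time at rate $q$, and put $\beta=-2\alpha r\,\bar w'(r)>0$. A load with duty cycle $d$ has $\beta_2=\beta/d$ and $\beta_4=\beta/(1-d)$.

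Put $\sigma=4\beta/3$. By (D.2), the symmetric type has $\varrho=3\sigma$, and each asymmetric type has $\varrho=(2-\mathrm i)\sigma/2$. Choose $b=0$ for the symmetric type and $2\pi b=\sigma$ for the other two. Then (D.3) reduces to

$$
\zeta^2+5\sigma\zeta+3\mathrm i\sigma^2=0 .
$$

One root is $\zeta=\frac\sigma2\big(\sqrt{25-12\mathrm i}-5\big)$. Its real part is positive, because

$$
\operatorname{Re}\sqrt{25-12\mathrm i}=\sqrt{\frac{25+\sqrt{769}}2}>5 .
$$

This completes the proof. ∎
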